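# Near-optimal Urgency-aware Routing on General Networks through a Single Artificial Currency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selfish commuters congest a network, whereas an operator who assigns their routes cannot tell who is in a hurry. Can an artificial currency deliver both the optimal flows and the best use of them, with no information about urgency? Salazar, Paccagnan, Agazzi and Heemels obtained the optimal flows on two parallel arcs, for a continuum of agents following a prescribed decision rule. We approximately achieve both goals for $M$ agents on any network with $n$ arcs and Lipschitz costs. Our scheme uses one currency. Agents book their routes one after another, at posted arc prices that respond to earlier bookings.

First, *whatever the agents do*, the expected largest arc-flow error has long-run average at most $\delta=\sqrt{2\ln(2n)/M}$. Second, suppose that urgencies are bounded, that they are independent across agents and days given a common scenario, and that each agent knows her own distribution. Then, in *every* Nash equilibrium with discount factor $\gamma$, each agent's perceived discomfort is at most $O(\sqrt{1-\gamma}+\delta)$ above that of the best urgency-dependent use of her share of the optimal flows. For identical agents, an omniscient planner realizing these flows cannot beat this benchmark. Advance reservations extend the result to serially dependent urgency, with an error governed by its mixing rate, provided the scenario is known early enough. Finally, on two arcs, we show that no non-monetary mechanism improves the worst-case order of the combined error in $\gamma$ and $M$, and that static prices fail under common urgency shocks, however many currencies are used.

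## I. Introduction

Road networks are used inefficiently when every traveler minimizes her own delay [1]. Tolls can correct the flows [2], but they allocate the fast routes according to wealth as well as need. Assigning routes centrally avoids this bias. It cannot, however, distinguish a commuter who is late for an examination from one who has time to spare.

Artificial currencies offer a way out. Salazar et al. [3] charge *Karma* on the faster of two arcs and pay it out on the slower one. They show that conservation of Karma determines the prices, and that these prices lead to the optimal flows without knowledge of the urgency distribution. Their theorem concerns two arcs, a continuum of agents, i.i.d. urgencies and one decision rule. The gain in perceived discomfort is assessed by simulation.

Conservation is a single equation, so it cannot by itself determine the flows on a larger network. This paper uses the remaining freedom in the prices for feedback. We choose them so that the Karma collected for a given day bounds the flow error *on all arcs at once*. Since agents cannot spend more than they own, one currency then controls the entire network. At the same time, an agent who uses her share of the optimal flows pays nothing on average, so she can devote its fast part to her urgent days.

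*Related work:* The scheme of [3] was extended to parallel networks in [4], where prices are computed numerically from the urgency distribution and convergence is assumed. Prices for two and three arcs are learned in [5], and fairness criteria are studied in [6]. Integer tolls for a mean-field model with evolutionary policy revision are designed in [7]. Karma schemes based on bidding originate in [8] and are analyzed through stationary equilibria of a continuum population in [9].

In mechanism design, linking repeated decisions gives approximate efficiency when the type distributions are known [10], [11], also for Markov types [12]. For a single item and known distributions, the worst-case rate is $\sqrt{1-\gamma}$ [13].

Closest to our equilibrium argument are the guaranteed-utility mechanisms of Csóka et al. [14], which, like [15], charge for changes in conditional expectations. They obtain efficiency in every equilibrium by letting each agent secure her share against all others. Csóka [16] gives prior-free versions that allow Markov types. There, agents report their stochastic models and daily types, the mechanism chooses the allocation, and the transfer-free construction keeps budgets for pairs of agents. For a single item, a repeated auction in artificial currency is asymptotically within a factor $1.283$ of Pareto efficiency [17]. We adopt the guarantee principle from this line of work. What we add is a scheme with one balance per agent, no bids or urgency reports, and a bound on the flows that needs no rationality at all.

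Our price rule applies the idea of a market scoring rule [18] to an exponential pessimistic estimator of the kind used in derandomization [19]. Our spending rule is a variant of Doob's conditioning of a martingale to stay positive [20].

*Statement of contributions:* We consider arbitrary networks and origin-destination pairs, Lipschitz costs and sequential booking. The operator needs the target flows and the travel probability, but nothing about urgency or patience.

1. We bound the cumulative flow error for every strategy profile and every initial Karma allocation (Theorem V.1).
2. For bounded, conditionally independent urgency processes, we give each agent who knows her own law a strategy that nearly secures the first-best use of her share, even if all others collude (Theorem IV.2). Serial dependence adds an explicit mixing term and requires advance knowledge of any common scenario. Every Nash equilibrium inherits the guarantee (Theorem V.2).
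3. On two arcs, we prove that the combined error has the optimal worst-case order in $\gamma$ and $M$ (Theorem VI.1), and that static prices cannot achieve both goals under common shocks (Theorem VI.2).

*Organization:* Section II sets up the repeated game and the benchmark. Section III defines the prices. Section IV treats a single agent, and Section V the population. Section VI gives the lower bounds, and Section VII concludes. The proofs are collected in the appendices.

## II. Problem Formulation

### A. Central Operator's Problem

There are $n$ arcs, $M$ agents and days $t=1,2,\dots$. Agent $i$ has a nonempty set $\mathcal Y^i\subseteq\{0,1\}^n$ of routes, for instance the paths between her origin and destination.

Each day she travels with probability $P_{\rm go}\in(0,1]$, independently of everything else. The indicator $A^i(t)$ of this event is drawn at the start of the day and observed by the operator. Her route is $y^i(t)\in\mathcal Y^i$ if she travels, and $y^i(t)=0$ otherwise. The flows are $x(t)=\frac1M\sum_i y^i(t)$. They cause arc discomforts $d(x)\in\mathbb R_+^n$ and a continuous societal cost $C(x)$.

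**Problem 1 (Central Operator's Problem).** The operator wants the flows to stay close to
$$x^\star=\frac{P_{\rm go}}M\sum_{i=1}^M z^i,$$
where the *shares* $z^i\in\operatorname{conv}\mathcal Y^i$ are chosen to minimize $C(x^\star)$.

Agents with the same routes can be given the same share. Our proofs do not use optimality of $x^\star$, so any other target can be substituted. We write
$$\Delta(t)=\|x(t)-x^\star\|_\infty,\qquad d^\star=d(x^\star),\qquad D=\max_i\max_{y,y'\in\mathcal Y^i}d^{\star\top}(y-y').$$

**Assumption 1 (Regularity).** We have $M\ge 8\ln(2n)$. There are constants $\Lambda,\Lambda_C$ such that, for all flows $x$ and routes $y$,
$$|(d(x)-d^\star)^\top y|\le\Lambda\|x-x^\star\|_\infty,\qquad |C(x)-C(x^\star)|\le\Lambda_C\|x-x^\star\|_\infty .$$

### B. Individual Agent's Problem

On day $t$, agent $i$ learns her urgency $s^i(t)\in[0,1]$ and perceives the discomfort $s^i(t)\,d(x(t))^\top y^i(t)$. Common influences such as weather are described by an exogenous *scenario* $\theta=(\theta(1),\theta(2),\dots)$, which the operator need not observe.

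**Assumption 2 (Private Urgency).** Given $\theta$, the processes $s^1,\dots,s^M$ are independent. The conditional law of $s^i(1),\dots,s^i(t)$ depends only on $\theta(1),\dots,\theta(t)$ and is known to agent $i$. The other agents do not observe $s^i(t)$, or her random draws of day $t$, before she has acted on that day.

The processes may differ between agents and need not be stationary or Markov. An agent has *foresight $L$* if on each day $\tau$ she knows the scenario up to day $\tau+L$. Everyone has foresight $0$. If the scenario is deterministic, everyone has every foresight.

**Problem 2 (Individual Agent's Problem).** An agent with discount factor $\gamma\in(0,1)$ chooses a strategy that keeps her Karma nonnegative and minimizes
$$J^i=\mathbb E\sum_{t\ge1}\omega_t\,s^i(t)\,d(x(t))^\top y^i(t),\qquad \omega_t=(1-\gamma)\gamma^{t-1}.$$

Discount factors may differ between agents. Strategies may be randomized and history-dependent. A profile is an *$\varepsilon$-Nash equilibrium* if no agent can reduce her cost by more than $\varepsilon$.

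### C. First-best Benchmark

Let $Q^i_t$ be the quantile function of $s^i(t)$ given $\theta$. The best use of the share $z^i$ costs
$$V_t^i=P_{\rm go}\min\Big\{\int_0^1Q_t^i(u)\,d^{\star\top}r(u)\,\mathrm du\ :\ r:[0,1]\to\mathcal Y^i,\ \int_0^1r(u)\,\mathrm du=z^i\Big\}.\tag{1}$$
For given route frequencies, it is optimal to assign faster routes to higher ranks $u$. The resulting cost is continuous on the compact set of admissible frequencies. Hence there is a minimizer $r^i_t$, which we select measurably in $\theta$. We put $V^i=\mathbb E\sum_t\omega_tV^i_t$.

The minimum in (1) ranges over all route decompositions of $z^i$. A planner who sees every urgency can do no better.

**Lemma II.1 (Omniscient Planner).** *Let $G$ be a group of agents with the same routes, share $z$ and quantile function $Q_t$. Consider any assignment of routes, possibly depending on all urgencies, with $\mathbb E[\frac1{|G|}\sum_{i\in G}y^i(t)\mid\theta]=P_{\rm go}z$. Given $\theta$, the group's expected average perceived discomfort on day $t$ is at least $V_t-\Lambda\,\mathbb E[\Delta(t)\mid\theta]$.*

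Appendix A contains the proof.

**Problem 3 (Pricing Problem).** Using only the route sets, the shares and $P_{\rm go}$, design prices under which the flow errors $\Delta(t)$ are small on average and $J^i-V^i$ is small for every agent.

### D. Discussion

The population of [3] corresponds to common i.i.d. urgencies and a deterministic scenario. We depart from that paper in two ways. Agents are finitely many and may reason about their influence on one another. They also book sequentially, as through a navigation app, although discomfort still depends on the total daily flows. As in [3], trips are exogenous and Karma cannot be bought or transferred.

## III. General-network Pricing Problem

Set
$$\delta=\sqrt{2\ln(2n)/M},\qquad \eta=2\delta\le1 .$$

For each day $t$ the operator keeps a *book*. It records, for every agent, a reservation $w_t^i\in\operatorname{conv}\mathcal Y^i$ and a travel probability $a^i_t$. A fractional reservation expresses that the agent is not yet sure of her route. The book is summarized by
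$$\Psi_t=\sum_{j=1}^n\sum_{\sigma=\pm1}\Psi_{t,j,\sigma},\qquad 
\Psi_{t,j,\sigma}=e^{-\sigma\eta Mx_j^\star}\prod_{i=1}^M\Big(1+(e^{\sigma\eta}-1)\,a^i_t\,w^i_{t,j}\Big).\tag{2}$$
This is the expectation of $\sum_j2\cosh\big(\eta M(x_j-x_j^\star)\big)$ when agents travel independently according to the book.

In book $t$, agent $i$ is shown the arc prices
$$q_j=\frac1{\eta\Psi_t}\frac{\partial\Psi_t}{\partial w^i_{t,j}}
=\frac1\eta\sum_{\sigma=\pm1}\frac{\Psi_{t,j,\sigma}}{\Psi_t}\cdot\frac{(e^{\sigma\eta}-1)a^i_t}{1+(e^{\sigma\eta}-1)a^i_tw^i_{t,j}}.\tag{3}$$
Changing her reservation from $w$ to $w'$ costs $q^\top(w'-w)$. A negative cost is a reward. Overbooked arcs thus become expensive and underbooked arcs are rewarded. Each revision takes $O(n)$ arithmetic operations.

Agent $i$ starts with any amount $k_0^i\ge0$ of Karma, and $\bar k_0$ denotes the average of these amounts. Day $\tau$ proceeds as follows.

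1. Every agent receives the grant $\sqrt\tau-\sqrt{\tau-1}$.
2. Books $2\tau-1$ and $2\tau$ open, with reservations $z^i$ and travel probabilities $P_{\rm go}$.
3. Attendance is drawn, and each $a^i_\tau$ is replaced by $A^i(\tau)$.
4. All agents take one turn, in any exogenous order. An agent may revise her reservation once in each open book, provided her total payment does not exceed her Karma. If she travels today, her reservation in book $\tau$ must end as a route.
5. The travelers take their reserved routes, and book $\tau$ closes.

Advance revisions are optional. An agent who makes none pays $q^\top(y-z^i)$ for route $y$, which averages to zero over her share. This is the conservation condition of [3], now satisfied by each posted price list. On two arcs, her price list is a real multiple of the one in [3].

**Lemma III.1 (Karma Balance).** *Let $\Phi_t=\eta^{-1}\ln\Psi_t$.*

*(i) The prices satisfy $\|q\|_1\le2$, and moving to a cheapest route never has a positive cost.*

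*(ii) Every payment in book $t$ is at least the increase of $\Phi_t$ that it causes.*

*(iii) We have $\Phi_t\le M\delta/2$ at opening, $\Phi_t\ge0$ throughout, and $\Phi_t\ge M\Delta(t)$ at closing.*

*(iv) The change $N_t$ of $\Phi_t$ caused by the attendance draw satisfies $\mathbb EN_t\le0$, and $N_t=0$ if $P_{\rm go}=1$.*

Appendix B contains the proof. By (i), an agent without Karma can always travel.

## IV. Guaranteed Response Strategy

Fix an agent with foresight $L$ and drop her index. We construct a strategy that protects her against arbitrary behavior of the others. It must overcome two obstacles.

The first is predictability. If her urgency is persistent, the others can anticipate her route and raise its price. She therefore starts booking $L$ days ahead and keeps her reservation equal to her current forecast of her route. The *changes* in this forecast have conditional mean zero, so they cost nothing on average at any posted prices.

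The second is solvency, since payments with mean zero can still exhaust her Karma. She therefore declines a price $p$ with probability $\min\{1,p_+/\kappa\}$, where $\kappa$ is her balance and $p_+=\max\{p,0\}$. When she declines, she takes a cheapest route.

**Lemma IV.1 (Solvency).** *Let $\kappa>0$ and $R\ge0$, and let $p\ge-R$ be a random variable with mean zero. Given $p$, set $\kappa'=\kappa+R$ with probability $\min\{1,p_+/\kappa\}$, and $\kappa'=\kappa-p$ otherwise. Then $\kappa'>0$ and $\mathbb E[1/\kappa']\le1/\kappa$.*

To define the strategy, let $\mathcal H_\tau$ be generated by $\theta$ and $s(1),\dots,s(\tau)$. For $t>L$, let $F_{t,L}$ and $Q_{t,L}$ be the distribution and quantile functions of $s(t)$ given $\mathcal H_{t-L-1}$. With an independent uniform variable $\zeta_t$ drawn on day $t$, define her *rank* and *desired route* by
$$U_t=(1-\zeta_t)F_{t,L}(s(t)-)+\zeta_tF_{t,L}(s(t)),\qquad Y_t=r_t(U_t).$$
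Her forecasts are $m_{t,\tau}=\mathbb E[Y_t\mid\mathcal H_\tau]$ for $\tau<t$, and $m_{t,t}=Y_t$. From day $t-L$ onward, foresight $L$ lets her compute them.

**Strategy with lead time $L$.**

- She divides each grant equally among $L+1$ mental accounts. Account $t\bmod(L+1)$ pays for the trip of day $t$.
- For $t\ge2L$, she acts in book $t$ on the days $\tau=t-L,\dots,t$, until she abandons her plan for that trip. Let $p$ be the cost of moving to $m_{t,\tau}$ and $\kappa$ the balance of the account. With probability $\min\{1,p_+/\kappa\}$ she *abandons* the plan, moving to a cheapest route and keeping it. Otherwise she moves to $m_{t,\tau}$. She skips the step $\tau=t$ if she stays home.
- For $t<2L$, she takes a cheapest route on day $t$ if she travels.

The predictability that remains beyond the lead time is measured by
$$\mu(L)=\sup_{t>L}\ \mathbb E\int_0^1|Q_{t,L}(u)-Q_t(u)|\,\mathrm du .\tag{4}$$
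If her urgencies are independent across days given $\theta$, then $\mu(0)=0$. If $\theta$ is deterministic and they follow a finite, irreducible, aperiodic Markov chain, then $\mu(L)$ decays exponentially.

**Theorem IV.2 (Individual Guarantee).** *Under Assumptions 1 and 2, let an agent with foresight $L$ use the strategy with lead time $L$. Whatever the others do, her Karma stays nonnegative and, on every day $t$,*
$$\mathbb E\big[s(t)\,d(x(t))^\top y(t)\big]\le\mathbb EV_t+D\mu(L)+\frac{D(L+1)^2}{\sqrt t}+\Lambda\,\mathbb E\Delta(t).\tag{5}$$

Appendix C proves the lemma and the theorem. The others enter (5) only through the flow error, which we bound next.

## V. Aggregate Behavior

By Lemma III.1, a large flow error must be paid for in Karma. This gives a bound that involves no model of the agents. Write $\Delta_\gamma=\sum_t\omega_t\,\mathbb E\Delta(t)$.

**Theorem V.1 (Near-optimal Flows under Arbitrary Behavior).** *For every initial Karma allocation, every strategy profile and every $T\ge1$,*
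$$\mathbb E\sum_{t=1}^T\Delta(t)\le\bar k_0+\sqrt T+\delta T.\tag{6}$$
*If $P_{\rm go}=1$, the bound holds on every sample path. Moreover, for every $\gamma\in(0,1)$,*
$$\Delta_\gamma\le\delta+\sqrt{1-\gamma}+(1-\gamma)\bar k_0 .\tag{7}$$

The norm in (6) is taken day by day, so overuse on one day cannot cancel underuse on another. By Assumption 1, the expected societal cost has long-run average at most $C(x^\star)+\Lambda_C\delta$. For comparison, the usual Hoeffding bound for an operator who *dictates* independent random routes is $\delta/2$.

Combining Theorems IV.2 and V.1 gives the main result.

**Theorem V.2 (Every Equilibrium is Nearly First-best).** *Under Assumptions 1 and 2, every $\varepsilon$-Nash equilibrium satisfies (6) and (7). Moreover, every agent $i$ with discount factor $\gamma$ and foresight $L$ has*
$$J^i\le V^i+D\mu^i(L)+2D(L+1)^2\sqrt{1-\gamma}+\Lambda\Big(\delta+\sqrt{1-\gamma}+(1-\gamma)\bar k_0\Big)+\varepsilon .\tag{8}$$

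Appendix D proves both theorems.

Suppose that urgencies are independent across days given the scenario, and take $\bar k_0=0$. With $L=0$, every Nash equilibrium satisfies
$$J^i\le V^i+(2D+\Lambda)\sqrt{1-\gamma}+\Lambda\sqrt{2\ln(2n)/M}.\tag{9}$$
This holds uniformly over the urgency distributions and allows arbitrary common shocks. For the Markov chains described after (4), choosing $L$ of order $\ln\frac1{1-\gamma}$ multiplies the middle term by $O(\ln^2\frac1{1-\gamma})$ as $\gamma\to1$, with a constant depending on the chain. The scheme is the same in all cases, since it depends on neither $L$ nor $\gamma$.

Fractional reservations form a continuum, so existence of equilibria is not automatic. Discretizing them costs nothing beyond one unit of initial Karma.

**Proposition V.3 (Finite Version).** *Suppose $k^i_0\ge1$ for all $i$. Restrict agent $i$'s reservations in book $t$ to a finite subset of $\operatorname{conv}\mathcal Y^i$ that contains $\mathcal Y^i$ and $z^i$ and is $1/(8t^3)$-dense in the maximum norm. Then (5) remains achievable, and Theorems V.1 and V.2 remain valid. If each agent has only finitely many possible observation histories up to any given day, a Nash equilibrium exists.*

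Appendix E contains the proof.

## VI. Fundamental Limits

Both lower bounds use two parallel arcs with constant discomforts $d=(0,1)^\top$. We take $P_{\rm go}=1$, shares $z^i=x^\star=(\frac12,\frac12)^\top$ and a common discount factor. These flows minimize $C(x)=x^\top x$. Let $\bar J=\frac1M\sum_iJ^i$.

### A. The Rate Cannot be Improved

Here a *non-monetary mechanism* is any sequential protocol that gives each agent an arc on each day and has no other effect on her cost. It may use reports, lotteries, any number of currencies, and knowledge of the urgency distribution.

**Theorem VI.1 (Optimal Order).** *Let the urgencies be i.i.d. uniform on $\{\frac12,1\}$, each observed only by its owner, so that $V^i=\frac14$. Every Nash equilibrium of every non-monetary mechanism satisfies*
$$\bar J-\tfrac14+\Delta_\gamma\ \ge\ \frac1{330}\Big(\sqrt{1-\gamma}+\frac1{\sqrt M}\Big).$$

Appendix F contains the proof. The term $\sqrt{1-\gamma}$ is the routing counterpart of the lower bound in [13]. In this instance $D=1$ and $\Lambda=0$. For $\bar k_0=0$ and $M\ge12$, our scheme keeps the same quantity below $3\sqrt{1-\gamma}+2/\sqrt M$.

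### B. Static Prices are not Sufficient

Call a scheme *unresponsive* if the nonempty set of arcs available to an agent is determined by her identity, the date and her own earlier choices. This covers prices fixed in advance in any number of currencies, with or without caps, scheduled grants and expiry. In particular, it covers the scheme of [3].

Let each day be of one of two kinds, decided by an independent fair coin that the agents see on that day. On the first kind, urgencies are independent and uniform on $[0,1]$. On the second kind, all agents share one fresh uniform urgency, which is part of that day's scenario. Then
$$V^i=\tfrac12\cdot\tfrac18+\tfrac12\cdot\tfrac14=\tfrac3{16},$$
whereas an urgency-unaware assignment costs $\frac14$.

**Theorem VI.2 (Failure of Static Prices).** *For this population, every Nash equilibrium of every unresponsive scheme satisfies $\bar J\ge\frac14-2\Delta_\gamma$, for all $M$ and $\gamma$.*

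Appendix G contains the proof. An unresponsive scheme therefore loses the *entire* benefit of urgency-awareness as its flow error tends to zero. By (7) and (9), our scheme keeps the entire benefit in the limit $M\to\infty$, $\gamma\to1$, while its flow error vanishes.

## VII. Conclusion

Under Assumptions 1 and 2, one artificial currency with responsive posted prices nearly reconciles optimal flows with private urgency on any network. The flow guarantee rests on accounting alone. The discomfort guarantee holds in every equilibrium, and its error is small for large populations of patient agents whose urgency is hard to predict beyond their foresight.

Three questions remain open. First, our flow bound is cumulative and permits occasional bad days, so a bound for every single day would be valuable. Second, our benchmark fixes the shares. It does not include the gains from exchanging shares between different types of agents, or from adapting $x^\star$ to the urgency distribution. Third, agents who can make extra trips to earn Karma fall outside the model.

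## Appendix A: Proof of Lemma II.1

Condition on $\theta$, and choose $I$ uniformly from $G$. Attendance is independent of urgency. Hence, given $A^I(t)=1$, the urgency $s^I(t)$ has quantile function $Q_t$ and the route $y^I(t)$ has mean $z$.

Let $r:[0,1]\to\mathcal Y$ list the routes in order of decreasing $d^{\star\top}y$, on intervals whose lengths are their conditional probabilities. This $r$ is feasible in (1). By the rearrangement inequality, the expected product of two variables with given laws is smallest when they are oppositely ordered. Therefore
$$\mathbb E\big[s^I(t)\,d^{\star\top}y^I(t)\big]\ge P_{\rm go}\int_0^1Q_t(u)\,d^{\star\top}r(u)\,\mathrm du\ge V_t .$$
Replacing $d^\star$ by $d(x(t))$ changes the left side by at most $\Lambda\,\mathbb E\Delta(t)$. ∎

## Appendix B: Proof of Lemma III.1

(i) The last fraction in (3) has absolute value at most $e^\eta-1$. For $\sigma=1$, this holds because its denominator is at least $1$. For $\sigma=-1$, its numerator is at most $1-e^{-\eta}$ in absolute value and its denominator is at least $e^{-\eta}$. The weights $\Psi_{t,j,\sigma}/\Psi_t$ sum to one, so $\|q\|_1\le(e^\eta-1)/\eta\le e-1<2$. Since $w$ is a convex combination of routes, $\min_yq^\top y\le q^\top w$.

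(ii) The function $\Psi_t$ is affine in the vector $w_t^i$. If a revision changes its value from $\Psi$ to $\Psi'$, the payment is
$$q^\top(w'-w)=\frac{\Psi'-\Psi}{\eta\Psi}\ge\frac1\eta\ln\frac{\Psi'}\Psi .$$

(iii) Hoeffding's lemma [21] states that $\mathbb Ee^{u(B-\mathbb EB)}\le e^{u^2/8}$ for any random variable $B\in[0,1]$. At opening, $\Psi_{t,j,\sigma}$ is a product of $M$ such expectations, with $u=\sigma\eta$ and $B$ Bernoulli of mean $P_{\rm go}z^i_j$. Hence
$$\Phi_t\le\frac{\ln(2n)}\eta+\frac{M\eta}8=\frac{M\delta}2 .$$
By convexity, $1+(e^{u}-1)b\ge e^{ub}$ for $b\in[0,1]$. With $\hat x=\frac1M\sum_ia^i_tw^i_t$, this gives $\Psi_{t,j,\sigma}\ge e^{\sigma\eta M(\hat x_j-x_j^\star)}$. Thus $\Phi_t\ge M\|\hat x-x^\star\|_\infty\ge0$ at all times. At closing, $\hat x=x(t)$.

(iv) The function $\Psi_t$ is affine in each $a^i_t$. The indicators $A^i(t)$ have mean $P_{\rm go}$ and are independent of each other and of the past. The draw therefore preserves the conditional mean of $\Psi_t$, and Jensen's inequality gives $\mathbb EN_t\le0$. If $P_{\rm go}=1$, the draw changes nothing. ∎

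## Appendix C: Proofs of Lemma IV.1 and Theorem IV.2

*Proof of Lemma IV.1.* A price $p\ge\kappa$ is always declined, so $\kappa'>0$. We claim that
$$\mathbb E\Big[\frac1{\kappa'}\,\Big|\,p\Big]\le\frac1\kappa+\frac p{\kappa(\kappa+R)} .\tag{10}$$

- If $-R\le p\le0$, the left side is $\frac1{\kappa-p}=\frac1\kappa+\frac p{\kappa(\kappa-p)}$. The claim follows from $\kappa-p\le\kappa+R$ and $p\le0$.
- If $0<p<\kappa$, the left side is $\frac{1-p/\kappa}{\kappa-p}+\frac{p/\kappa}{\kappa+R}$, which equals the right side.
- If $p\ge\kappa$, the left side is $\frac1{\kappa+R}\le\frac1\kappa$.

Taking expectations in (10) proves the lemma. ∎

*Proof of Theorem IV.2.* We proceed in four steps.

**Step 1: Forecast revisions have mean zero.** We use the distributional transform [22]. If $S$ has distribution function $F$ and quantile function $Q$, and $\zeta$ is an independent uniform variable, then $U=(1-\zeta)F(S-)+\zeta F(S)$ is uniform and $S=Q(U)$ almost surely.

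Applied conditionally, this shows that $U_t$ is uniform given $\mathcal H_{t-L-1}$, and that $s(t)=Q_{t,L}(U_t)$. Consequently,
$$m_{t,t-L-1}=\int_0^1r_t(u)\,\mathrm du=z,$$
which is her initial reservation. For $t\ge2L$, book $t$ is open on day $t-L$, because $t-L\ge\lceil t/2\rceil$.

Let $\mathcal G_\tau$ be generated by $\theta$, all urgencies and random draws of the other agents, attendance up to day $\tau$, and her own urgencies and draws up to day $\tau-1$. The order of turns is regarded as fixed. All prices, reservations and balances at the start of her turn on day $\tau$ are $\mathcal G_\tau$-measurable.

By Assumption 2, her urgencies from day $\tau$ onward have the same conditional law given $\mathcal G_\tau$ as given $\mathcal H_{\tau-1}$. Since $\zeta_t$ is a fresh draw, it follows that
$$\mathbb E[m_{t,\tau}\mid\mathcal G_\tau]=m_{t,\tau-1}\qquad(t-L\le\tau\le t).$$

If she has not yet abandoned the plan for day $t$, the price she considers is $p=q^\top(m_{t,\tau}-m_{t,\tau-1})$. Given $\mathcal G_\tau$, it has mean zero and lies in an interval of length $\|q\|_1\le2$. Its conditional variance is thus at most $1$, and
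$$\mathbb E[p_+\mid\mathcal G_\tau]=\tfrac12\mathbb E[\,|p|\mid\mathcal G_\tau]\le\tfrac12 .\tag{11}$$
Moving to a cheapest route costs $-R$, where $R\ge0$ is $\mathcal G_\tau$-measurable. We have $p\ge-R$, because $m_{t,\tau}$ is a convex combination of routes. So Lemma IV.1 applies conditionally on $\mathcal G_\tau$.

**Step 2: The accounts grow.** The periods $\{t-L,\dots,t\}$ of the trips served by one account are disjoint. Each account therefore makes at most one transaction per day. By Lemma IV.1 every account stays positive. The trips with $t<2L$ have nonpositive cost, so her Karma is at least the sum of her accounts.

Fix an account. Let $\kappa_\tau$ and $\kappa'_\tau$ be its balances before and after her turn on day $\tau$. We show by induction that
$$\mathbb E[1/\kappa_\tau]\le(L+1)/\sqrt\tau .\tag{12}$$
For $\tau=1$ this is an equality. By Lemma IV.1, $\mathbb E[1/\kappa'_\tau]\le\mathbb E[1/\kappa_\tau]$. The next grant adds $g=(\sqrt{\tau+1}-\sqrt\tau)/(L+1)$ to the account. Thus $1/\kappa_{\tau+1}=f(1/\kappa'_\tau)$, where $f(u)=u/(1+gu)$ is increasing and concave. Jensen's inequality gives
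$$\mathbb E[1/\kappa_{\tau+1}]\le f\big((L+1)/\sqrt\tau\big)=(L+1)/\sqrt{\tau+1}.$$

**Step 3: Abandonment is rare.** Let $t\ge2L$. By (11), (12) and $t-L\ge t/2$,
$$\mathbb P(\text{the plan for day }t\text{ is abandoned})\le\sum_{\tau=t-L}^t\frac{L+1}{2\sqrt\tau}\le\frac{(L+1)^2}{\sqrt t}.\tag{13}$$

**Step 4: The cost.** Let $d_{\min}=\min_{y\in\mathcal Y}d^{\star\top}y$. The integral $\int_0^1(Q_{t,L}-Q_t)\,\mathrm du$ has mean zero, since both terms have mean $\mathbb Es(t)$. Hence, for $t\ge2L$,
$$\begin{aligned}
P_{\rm go}\,\mathbb E\big[s(t)\,d^{\star\top}Y_t\big]
&=P_{\rm go}\,\mathbb E\int_0^1Q_{t,L}\,d^{\star\top}r_t\,\mathrm du\\
&=\mathbb EV_t+P_{\rm go}\,\mathbb E\int_0^1(Q_{t,L}-Q_t)(d^{\star\top}r_t-d_{\min})\,\mathrm du\\
&\le\mathbb EV_t+D\mu(L).
\end{aligned}$$
If she travels and has not abandoned the plan, she takes $Y_t$. Therefore
$$s(t)\,d(x(t))^\top y(t)\le A(t)\,s(t)\,d^{\star\top}Y_t+D\,\mathbf 1\{\text{abandoned}\}+\Lambda\Delta(t).$$
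Since $A(t)$ is independent of $(s(t),Y_t)$, taking expectations and using (13) proves (5).

For $t<2L$, her expected cost is at most
$$P_{\rm go}\,d_{\min}\,\mathbb Es(t)+D+\Lambda\,\mathbb E\Delta(t)\le\mathbb EV_t+D+\Lambda\,\mathbb E\Delta(t).$$
In this range $(L+1)^2\ge\sqrt t$, so (5) holds again. ∎

## Appendix D: Proofs of Theorems V.1 and V.2

By the end of day $T$, books $1,\dots,2T$ have opened and books $1,\dots,T$ have closed. By Lemma III.1, the payments in a closed book $t$ total at least $M\Delta(t)-M\delta/2-N_t$. The payments in a book that is still open total at least $-M\delta/2$.

All balances are nonnegative, so the total of all payments is at most $M(\bar k_0+\sqrt T)$. Thus, on every sample path,
$$\sum_{t=1}^T\Delta(t)\le\bar k_0+\sqrt T+\delta T+\frac1M\sum_{t=1}^TN_t .$$
Lemma III.1(iv) now gives (6) and its pathwise version.

The discount weights satisfy $\omega_t=(1-\gamma)\sum_{T\ge t}\omega_T$ and $\sum_T\omega_TT=1/(1-\gamma)$. By Jensen's inequality, $\sum_T\omega_T\sqrt T\le(1-\gamma)^{-1/2}$. Therefore
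$$\Delta_\gamma=(1-\gamma)\sum_T\omega_T\,\mathbb E\sum_{t\le T}\Delta(t)\le(1-\gamma)\bar k_0+\sqrt{1-\gamma}+\delta ,$$
which is (7). The same computation, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, gives
$$\sum_t\omega_t\,t^{-1/2}\le2\sqrt{1-\gamma}.\tag{14}$$

Now take an $\varepsilon$-Nash equilibrium, and let agent $i$ deviate to the strategy with lead time $L$. Bound (7) holds for every profile, including the one after this deviation. Multiply (5) by $\omega_t$, sum over $t$, and apply (7) and (14). This bounds her cost after the deviation by the right side of (8) without $\varepsilon$. Her equilibrium cost is at most $\varepsilon$ larger. ∎

## Appendix E: Proof of Proposition V.3

Restricting the actions does not affect Theorem V.1.

For the individual guarantee, the agent runs the strategy of Section IV on ideal reservations and submits a nearest permitted point. She charges her mental accounts the cost of the ideal revisions at the prices actually posted. Appendix C applies to these accounts without change, since it uses only that $q$ is $\mathcal G_\tau$-measurable and $\|q\|_1\le2$. Her final routes are submitted exactly.

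In book $t$, each actual payment differs from the ideal one by at most $\|q\|_1\cdot2/(8t^3)\le1/(2t^3)$. She makes at most $t$ revisions in that book. The total difference is at most $\sum_t1/(2t^2)<1$, which her initial Karma covers. So (5) holds, and (8) follows as before.

Under the finiteness condition, each agent has countably many information sets, each with finitely many actions. Her pure strategies form a compact metric space in the product topology. The expected cost up to a fixed day depends on finitely many coordinates, and the discounted tail is uniformly small. The costs are therefore jointly continuous. Glicksberg's theorem [23] states that a finite-player game with compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium. ∎

## Appendix F: Proof of Theorem VI.1

Write $s^i(t)=(3+\xi_t^i)/4$ with $\xi^i_t=\pm1$. Let $\ell^i_t$ indicate that $\xi^i_t=-1$, and let $b^i_t=|y^i_2(t)-\ell^i_t|$ indicate a mismatch between urgency and arc. Put $B^i=\mathbb E\sum_t\omega_tb^i_t$ and $B=\frac1M\sum_iB^i$.

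Checking both values of $\xi$ gives $s\,y_2=\frac34y_2+\frac14(b-\ell)$. Since $x_2(t)\ge\frac12-\Delta(t)$, averaging yields
$$\bar J-\tfrac14+\Delta_\gamma\ge\tfrac14(B+\Delta_\gamma).\tag{15}$$
We bound the right side in two ways, using the following consequence of Hölder's inequality:
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}\big/(\mathbb EZ^4)^{1/2}.\tag{16}$$

**Dependence on $M$.** By the triangle inequality,
$$\frac1M\sum_ib^i_t+\Delta(t)\ge\Big|\frac1M\sum_i\ell^i_t-\frac12\Big|=\frac1{2M}\Big|\sum_i\xi^i_t\Big| .$$
The last sum has second moment $M$ and fourth moment at most $3M^2$. By (16),
$$B+\Delta_\gamma\ge\frac1{2\sqrt{3M}}.\tag{17}$$

**Dependence on $\gamma$.** Fix an agent and drop her index from $s$, $\xi$ and $\ell$. Let $\alpha_t(\xi_1,\dots,\xi_t)$ be the probability that she uses arc 2 on day $t$ when her equilibrium strategy is run on these inputs. Her urgencies are independent of everything else and affect play only through her strategy. The same functions therefore describe the outcome when she feeds her strategy false inputs. Define
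$$X=\sum_t\omega_t\big(s(t)\alpha_t-\tfrac12\ell_t\big).$$
The bracket equals $\alpha_t$ if $\xi_t=1$, and $-(1-\alpha_t)/2$ otherwise. Hence $\mathbb E|X|\le B^i$.

Fix $\xi_1,\dots,\xi_{t-1}$. For $\xi_t=\pm1$, let $\alpha_\pm$ be the value of $\alpha_t$, and let $W_\pm$ be the conditional expectation of $\sum_{\tau>t}\omega_\tau s(\tau)\alpha_\tau$. Every such history has positive probability, so she cannot gain by reversing the input $\xi_t$ alone:
$$\omega_t\alpha_++W_+\le\omega_t\alpha_-+W_-,\qquad \tfrac12\omega_t\alpha_-+W_-\le\tfrac12\omega_t\alpha_++W_+ .$$
The two conditional expectations of $X$ differ by
$$\omega_t\Big(\alpha_++\frac{1-\alpha_-}2\Big)+W_+-W_- .$$
By the two inequalities, this lies between $\omega_t(1+\alpha_+)/2$ and $\omega_t(1+\alpha_-)/2$, and hence in $[\omega_t/2,\omega_t]$. Summing the martingale differences of $X$ gives
$$Z:=X-\mathbb EX=\sum_t\omega_tc_t\xi_t ,$$
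where $c_t\in[\frac14,\frac12]$ depends only on $\xi_1,\dots,\xi_{t-1}$.

Let $\nu^2=\sum_t\omega_t^2=(1-\gamma)/(1+\gamma)$. Then $\mathbb EZ^2\ge\nu^2/16$. With $v_t=\frac14\sum_{\tau\le t}\omega_\tau^2$, the partial sums $Z_t$ satisfy $\mathbb EZ_t^2\le v_t$ and
$$\mathbb EZ_t^4\le\mathbb EZ_{t-1}^4+6v_{t-1}(v_t-v_{t-1})+(v_t-v_{t-1})^2 .$$
By induction, $\mathbb EZ_t^4\le3v_t^2$, so $\mathbb EZ^4\le3\nu^4/16$. Now (16) gives $\mathbb E|Z|\ge\nu/(16\sqrt3)$. Since $\mathbb E|Z|\le2\,\mathbb E|X|\le2B^i$ for every agent,
$$B\ge\frac{\sqrt{1-\gamma}}{32\sqrt6}.\tag{18}$$

By (17) and (18), the left side of (15) is at least $1/(14\sqrt M)$ and at least $\sqrt{1-\gamma}/314$. Together these imply the theorem. ∎

## Appendix G: Proof of Theorem VI.2

Discomforts are constant and the scheme is unresponsive, so an agent's costs and options do not depend on the others. Future days are independent of the past. Her optimal continuation cost is therefore a function of her own history of choices alone.

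In equilibrium, she almost surely minimizes today's cost plus this continuation cost. Hence she takes arc 2 exactly when her urgency is below a threshold determined by that history. The threshold is $\pm\infty$ if only one arc is available. Ties have probability zero, since today's urgency is uniform and independent of the history.

Condition on the past, and let $H(s)$ be the fraction of agents whose threshold exceeds $s$. Each urgency is uniform on both kinds of day, so the expected average cost today is
$$\int_0^1sH(s)\,\mathrm ds\ge\frac14-\int_0^1\big|H(s)-\tfrac12\big|\,\mathrm ds .$$
With probability $\frac12$, all agents have the same uniform urgency $s$, and then $\Delta(t)=|H(s)-\frac12|$. The last integral is thus at most twice the conditional expectation of $\Delta(t)$. Taking expectations and summing with the weights $\omega_t$ proves the theorem. ∎
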